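# The Optimal Price of Differential Privacy in Fair Binary Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many samples are needed to learn a binary classifier that is private, fair and accurate. The learner must satisfy $m$ parity constraints on arbitrary, possibly overlapping groups and compete with the best fair mixture of a given hypothesis class, both to within $\alpha$. The worst-case sample complexity is
$$\frac1{\alpha^2}+\frac{\min\{m,1/\alpha\}}{\alpha\varepsilon}\quad\text{under pure privacy},\qquad \frac1{\alpha^2}+\frac{\sqrt{\min\{m,1/\alpha\}}}{\alpha\varepsilon}\quad\text{under approximate privacy},$$
where the suppressed factors are polynomial in the logarithms of the parameters and of the class size. Without fairness, the second term is $1/(\alpha\varepsilon)$. Fairness therefore multiplies the cost of privacy, but the multiplier stops growing at $m\approx1/\alpha$. Our algorithms protect all features, make no distributional assumption, and do not need sensitive attributes at test time. The lower bounds hold even for arbitrary classifiers that use these attributes.

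## I. Introduction

A classifier trained on personal data is often required both to protect its training records and to treat demographic groups alike. Differential privacy (DP) [1] formalizes the first requirement. Statistical parity and equalized odds [2] are common forms of the second. For a finite hypothesis class, each is well understood on its own. Ignoring logarithms, fair learning from $n$ samples has error $n^{-1/2}$, and private learning has error $n^{-1/2}+(\varepsilon n)^{-1}$ [3]. This paper asks whether the two together cost more, and if so, how much.

Ghoukasian and Asoodeh [4] study one binary sensitive attribute. They privately post-process two group-specific classifiers, obtaining approximate statistical parity with nearly the fewest possible changes to the predictions. This leaves open how close a private learner can come to the *most accurate* fair classifier. It also leaves open the case of many overlapping groups, which arises as soon as several attributes and their intersections are protected [5].

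One line of work looks for conflicts between privacy and fairness. The impossibility results of [6], [7] concern pure DP with fairness required of every output. Approximate fairness with high probability remains achievable [6]. A conflict for long-tailed data is shown in [8]. Jagielski et al. [9] identify a three-way trade-off between privacy, fairness and accuracy. It appears in the guarantee of their algorithm, and they support it with a sensitivity calculation.

A second line of work designs algorithms. The in-processing method of [9] privatizes the game formulation of [10]. Its error decays no faster than $(\varepsilon n)^{-1/2}$ in their analysis and grows polynomially with the number of groups. Other guarantees assume a convex parametrization [11], or smooth distributions and two groups [12]. Generic tools can also be applied to the game. Private mirror descent achieves $(\varepsilon n)^{-1/2}$ under approximate DP, which is optimal for general bilinear games [13]. Under pure DP, the sampling argument of [14] gives $(\varepsilon n)^{-1/3}$. Recent query-release mechanisms improve that exponent to $1/2$ [15], [16], but their error grows with the logarithm of the size of the data universe. That logarithm is of order $m$ or more for $m$ binary attributes, and is infinite for continuous features. To our knowledge, no matching lower bound was known for private fair learning with many groups. Table I summarizes the comparison.

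**Table I.** Privacy term in the error, ignoring logarithms.

| Method | Privacy | Groups | Upper bound | Shown optimal for fair learning |
|---|---|---|---|---|
| [9] (in-processing) | approximate | $m$ disjoint | $\sqrt{m/(\varepsilon n)}$ at best | no |
| Method of [14] | pure | overlapping | $(\varepsilon n)^{-1/3}$ | no |
| Method of [13] | approximate | overlapping | $(\varepsilon n)^{-1/2}$ | no |
| This work | pure | overlapping | $\min\{m/(\varepsilon n),(\varepsilon n)^{-1/2}\}$ | yes |
| This work | approximate | overlapping | $\min\{\sqrt m/(\varepsilon n),(\varepsilon n)^{-2/3}\}$ | yes |

Our contributions are as follows.

- We prove that a three-way trade-off is unavoidable, using problems on which any two of the three requirements are cheap (Theorem 1).
- We match the lower bound under pure DP, for every $m$ (Theorem 4). For constant $\varepsilon$, pure privacy increases the worst-case sample complexity of fair learning only by logarithmic factors.
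- We match the lower bound under approximate DP, for every $m$ (Theorem 6). This is the main technical result. It requires a new private solver for zero-sum games, because the optimal rate is faster than general bilinear games permit.

## II. Notation and Basic Definitions

A record $Z=(X,A,Y)\sim\mu$ consists of features, sensitive attributes and a label $Y\in\{0,1\}$. A classifier $f(X,A)\in[0,1]$ gives the probability of predicting $1$, and $\mathrm{err}(f)=\mathbb E|f(X,A)-Y|$. We fix a finite class $\mathcal H$ of deterministic classifiers with $|\mathcal H|\ge2$, and write $\mathrm{conv}(\mathcal H)$ for its mixtures. If the members of $\mathcal H$ ignore $A$, so do their mixtures.

**Definition 1** (Differential privacy [1]). A randomized algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P(\mathcal M(S)\in E)\le e^\varepsilon\mathbb P(\mathcal M(S')\in E)+\delta$ for all events $E$ and all datasets $S,S'$ that differ by replacing one record. It is *pure* if $\delta=0$.

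**Definition 2** (Parity constraints). We are given $m$ pairs $(E_j,E_j')$ of sets of records and a tolerance $\gamma\in[0,1]$. Let
$$\Delta_j(f)=\big|\mathbb E[f\mid E_j]-\mathbb E[f\mid E'_j]\big|,\qquad \mathrm{viol}(f)=\max_{j\le m}\ \mu(E_j)\mu(E_j')\,(\Delta_j(f)-\gamma)_+ .$$
A pair containing a null set contributes zero. We call $f$ *fair* if $\mathrm{viol}(f)=0$.

Statistical parity for a binary attribute $A_j$ compares its two values. Equalized odds does so within each label. If all the sets have probability bounded below, $\mathrm{viol}(f)\le\alpha$ means that every gap is at most $\gamma+O(\alpha)$. If $E'_j$ is the whole population, the weighting is that of [5].

We assume that $\mathrm{conv}(\mathcal H)$ contains a fair classifier, as it does whenever $\mathcal H$ contains a constant. Let $\mathrm{OPT}$ be the least error of such a classifier. We call $f$ *$\alpha$-accurate* if $\mathrm{viol}(f)\le\alpha$ and $\mathrm{err}(f)\le \mathrm{OPT}+\alpha$.

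**Definition 3** (Product game). Let $u_1,\dots,u_N$ and $v_1,\dots,v_K$ be known functions from records to $[-1,1]$. A dataset $S=(z_1,\dots,z_n)$ defines the matrix
$$M_S(i,j)=\frac1n\sum_{t=1}^n u_i(z_t)\,v_j(z_t).$$
Its value is $\mathrm{val}(M_S)=\min_p\max_q p^\top M_Sq$, where $p$ and $q$ are probability vectors. A row strategy $p$ is *$\alpha$-optimal* if $\max_q p^\top M_Sq\le\mathrm{val}(M_S)+\alpha$.

Throughout, $n\ge2$, $1/n\le\varepsilon\le1$, and $\delta,\beta\le1/2$. The notation $\tilde O$ hides powers of the logarithms of $m$, $K$, $n$, $1/\beta$ and, when $\delta>0$, $1/\delta$. It hides no dependence on $|\mathcal H|$ or $N$. We write
$$R_{\rm pure}=\min\Big\{\frac m{\varepsilon n},\frac1{(\varepsilon n)^{1/2}}\Big\},\qquad R_{\rm app}=\min\Big\{\frac{\sqrt m}{\varepsilon n},\frac1{(\varepsilon n)^{2/3}}\Big\}.$$

## III. Main Results

We first state the lower bound and reduce fair learning to product games. Sections III-A and III-B then attain the lower bound under pure and approximate privacy. All proofs are in the Appendix.

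**Theorem 1.** There is an absolute constant $c>0$ and, for each $m\ge1$, a class $\mathcal H_m$ of $2m$ classifiers that ignore $A$, with the following property. Impose statistical parity with $\gamma=0$ on each of $m$ binary attributes. Suppose that a learner, allowed to output any classifier, is $\alpha$-accurate with probability at least $0.9$ from $n$ samples, whenever the attributes are balanced and $\mathcal H_m$ has a fair mixture. Then $\alpha\ge c/\sqrt n$, and:

- (Pure privacy) If the learner is $(\varepsilon,0)$-DP, then $\alpha\ge cR_{\rm pure}$. If also $\log(2m)\le\varepsilon n\le m$, then $\alpha\ge c\sqrt{\log|\mathcal H_m|/(\varepsilon n)}$.
- (Approximate privacy) If the learner is $(\varepsilon,\delta)$-DP with $\delta\le1/n$, then $\alpha\ge cR_{\rm app}$.

In the hard instances, accuracy dictates the predictions on a subpopulation of mass $\Theta(\alpha)$. Parity must then be restored on everyone else, and the correction reveals the group memberships of the small subpopulation.

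Any two of the three requirements are easy on these instances. Every fixed member of $\mathcal H_m$ is private and Bayes optimal. A constant classifier is private and fair. Without privacy, $O(\log(2m)/\alpha)$ samples suffice to estimate the correction.

The upper bounds start from the game formulation of fair learning [5], [10]. We arrange it so that each record contributes a matrix of rank one.

**Proposition 2.** Let $L=\lceil\log_2n\rceil+1$. Consider product games with $|\mathcal H|$ rows, $2m+1$ columns and $\lfloor n/2\rfloor$ records. Suppose that an $(\varepsilon/(2L),\delta/L)$-DP solver returns an $\alpha_0$-optimal row strategy with probability at least $1-\beta/(3L)$ on every dataset. Then an $(\varepsilon,\delta)$-DP learner returns $f\in\mathrm{conv}(\mathcal H)$ that is $\alpha$-accurate with probability at least $1-\beta$, where
$$\alpha=O\Big(\alpha_0+\sqrt{\frac{\log(|\mathcal H|m/\beta)}n}+\frac{L\log(L/\beta)}{\varepsilon n}\Big).$$

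### A. Fair Classification With Pure Privacy

Call a probability vector *$k$-uniform* if its entries are multiples of $1/k$. In a general game, random sampling gives $k$-uniform strategies with error about $1/\sqrt k$. In a product game, error about $1/k$ is possible. The next lemma applies Banaszczyk's theorem [17] with the rounding argument of [18]. See [19] for this approach to sparse convex combinations.

**Lemma 3.** Let $M$ be the matrix of a product game. For every row strategy $p$ and integer $k\ge1$, there is a $k$-uniform $p'$ with
$$\|M^\top(p-p')\|_\infty\le 20\sqrt{\log(4K+4)}/k.$$
The same holds for column strategies, with $N$ in place of $K$.

> **Algorithm 1: Purely private solver**
>
> 1. Let $\mathcal P_1$ be the $k$-uniform row strategies, with $k=\lceil\sqrt{\varepsilon n/\log N}\rceil$. Let $\mathcal P_2$ be the $n$-uniform row strategies supported on at most $K+1$ rows.
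> 2. Set $\mathcal P=\mathcal P_1$ if $k\le K$, and $\mathcal P=\mathcal P_2$ otherwise.
> 3. Return $p\in\mathcal P$ with probability proportional to $\exp\big(-\frac{\varepsilon n}4\max_j(M_S^\top p)_j\big)$.

**Theorem 4.** The learner obtained from Algorithm 1 and Proposition 2 returns $f\in\mathrm{conv}(\mathcal H)$ and satisfies:

- (Privacy guarantee) It is $(\varepsilon,0)$-DP.
- (Fairness and utility guarantees) With probability at least $1-\beta$, $f$ is $\alpha$-accurate with
$$\alpha=\tilde O\left(\sqrt{\frac{\log|\mathcal H|}n}+\min\Big\{\frac{m\log|\mathcal H|}{\varepsilon n},\sqrt{\frac{\log|\mathcal H|}{\varepsilon n}}\Big\}\right).$$

### B. Fair Classification With Approximate Privacy

We privately collect about $\min\{K,1/\alpha\}$ rows whose mixtures nearly solve the game, and then privately choose their weights. The rows are sampled from a regularized equilibrium.

Let $D(\cdot)$ denote relative entropy with respect to the uniform distribution. For $\lambda>0$, define
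$$\mathcal L(p,q)=p^\top Mq+\lambda D(p)-\lambda D(q),\qquad \Phi_M(q)=\min_p\mathcal L(p,q).$$
The minimizer is $p_M(q)$, where $p_M(q)_i\propto e^{-(Mq)_i/\lambda}$.

Changing one record moves the equilibrium row strategy by only $O((\lambda n)^{-2})$ in relative entropy. This does not make sampling from it private, because the probability of a rare row can still change by a large factor. We prevent this by tying the column strategy to a sequence of noisy *anchors*. When there are many columns, the anchors act only on a subsample of the records. Both the subsample and the anchors are then kept secret.

The increasing regularization below adapts iterative localization [20] and its saddle-point form [21]. Private sampling from exponential weights in games appears in [22].

Assume $\varepsilon n\ge2$, and let $C$ be a sufficiently large absolute constant. Set
$$w=\lceil1/\varepsilon\rceil,\qquad r=\lfloor n/w\rfloor\in[\varepsilon n/4,\varepsilon n],\qquad \ell=C\log\frac{Kn}{\delta\beta},\qquad \lambda=\frac{1000\,\ell^3\sqrt d}r .$$
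The integer $d$, a number $\kappa$ and a matrix $B$ are chosen in one of two ways.

- **Setting I.** Let $d=K$ and $\kappa=K/\lambda$. Let $B$ be the $K\times K$ identity.
- **Setting II.** Let $d=\lceil r^{2/3}\rceil$ and $\kappa=1$. Split the first $rw$ records into $r$ blocks of size $w$. Choose an index $t_b$ uniformly and independently from each block $b$, and let $B_{bj}=v_j(z_{t_b})/\sqrt r$.

In both settings, the columns of $B$ have Euclidean norm at most $1$.

> **Algorithm 2: Anchored sampling**
>
> 1. Set $M=M_S$, $T=\lceil\log_2(100\kappa/\lambda)\rceil$, $\nu=30\ell^{3/2}/r$ and $y_0=0$.
> 2. For $t=1,\dots,T$, set $\kappa_t=2^{t-T}\kappa$ and $\sigma_t=\nu/\sqrt{\lambda\kappa_t}$. Draw a standard Gaussian vector $\xi_t$, and compute
> $$q_t=\arg\max_q\Big[\Phi_M(q)-\frac{\kappa_t}2\|Bq-y_{t-1}\|_2^2\Big],\qquad y_t=Bq_t+\sigma_t\xi_t .$$
> 3. Return $k=\lceil4d\ell\rceil$ rows drawn independently from $p_M(q_T)$.
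> 4. In Setting I, also return a probability vector $\hat q$ nearest to $y_T$ in the $1$-norm.

**Proposition 5.** Suppose $\lambda\le1$. In either setting, Algorithm 2 satisfies:

- (Privacy guarantee) It is $(4\varepsilon,\delta)$-DP.
- (Utility guarantee) For each dataset there is a $\lambda\log(NK)$-optimal row strategy $p^*$ such that, with probability at least $1-\beta$,
$$d_{TV}\big(p_M(q_T),p^*\big)\le0.1 .$$
In Setting I, on the same event, $\min_i(M\hat q)_i\ge\mathrm{val}(M)-\lambda(\log(NK)+3)$.

Constant total variation error is far larger than the accuracy we need. It is nevertheless enough for the sampled rows to replace half of the weight of $p^*$. The next algorithm repeats this on the remaining half. Growing a small set by repeated sampling is in the spirit of Clarkson's algorithm [23].

> **Algorithm 3: Approximately private solver**
>
> 1. Set $I_0=\{1\}$ and $L_0=\lceil\log_2n\rceil$.
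> 2. For $t=0,\dots,L_0-1$:
>    - Form the product game with the original columns and the row functions $(1-2^{-t})u_{i'}+2^{-t}u_i$, indexed by $(i',i)\in I_t\times[N]$.
>    - Run Algorithm 2 on it, in Setting I if $K\le\lceil r^{2/3}\rceil$ and in Setting II otherwise.
>    - Obtain $I_{t+1}$ by adding to $I_t$ the second components of the sampled rows.
> 3. Run Algorithm 2 in Setting I on the product game $-M_S^\top$, with its columns restricted to $I_{L_0}$. Return the resulting distribution on $I_{L_0}$.

**Theorem 6.** Let $\delta>0$. After rescaling its parameters $\varepsilon,\delta,\beta$, Algorithm 3 is $(\varepsilon,\delta)$-DP. On every product game with $N\ge2$, it returns with probability at least $1-\beta$ a row strategy that is
$$\tilde O\Big(\log N\cdot\min\big\{\sqrt K/(\varepsilon n),\,(\varepsilon n)^{-2/3}\big\}\Big)\text{-optimal}.$$
Consequently, the learner of Proposition 2 returns $f\in\mathrm{conv}(\mathcal H)$ and satisfies:

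- (Privacy guarantee) It is $(\varepsilon,\delta)$-DP.
- (Fairness and utility guarantees) With probability at least $1-\beta$, $f$ is $\alpha$-accurate with
$$\alpha=\tilde O\Big(\sqrt{\log|\mathcal H|/n}+\log|\mathcal H|\cdot R_{\rm app}\Big).$$

The upper and lower bounds now match. The upper bounds also extend to infinite classes through the representation dimension $\mathrm{RepDim}(\mathcal H)$, which is finite exactly when $\mathcal H$ is learnable under pure DP [24].

**Corollary 7.**

1. Let $N\ge2m$. Over problems with $m$ constraints and $|\mathcal H|\le N$, the best accuracy attainable with probability $0.9$ is $n^{-1/2}+R_{\rm pure}$ under pure DP, and $n^{-1/2}+R_{\rm app}$ under $(\varepsilon,\delta)$-DP with $0<\delta\le1/n$. These hold up to powers of $\log(Nn)$ and $\log(Nn/\delta)$, respectively.
2. For every class learnable under pure DP, the learning guarantees of Theorems 4 and 6 hold with $1+\mathrm{RepDim}(\mathcal H)$ in place of $\log|\mathcal H|$. Here $\mathrm{OPT}$ is an infimum, and the output need not lie in $\mathrm{conv}(\mathcal H)$.

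These are statistical results. We have not optimized the logarithmic factors or the dependence on the masses of very small groups. Algorithm 1 may take exponential time. Algorithm 3 solves polylogarithmically many concave programs, which we assume are solved exactly, and their size is polynomial in $|\mathcal H|$, $m$ and $n$. We leave open whether the same rates are attainable with only a learning oracle for $\mathcal H$.

## Appendix

### Proof of Theorem 1

In this proof, attributes and labels take values $\pm1$, and we write $F=2f-1$. A feature vector is $X=(s,x)\in\{-1,0,1\}\times\{\pm1\}^m$. For each $j\le m$ and each sign, $\mathcal H_m$ contains the classifier that predicts $s$ if $s\ne0$, and $\pm x_j$ if $s=0$.

*The distributions.* Fix $1\le d\le m$, $0<\tau\le1/(20d)$, and $\theta\in[-1,1]^m$ with $\|\theta\|_1\le d$. Under $\mu_\theta$, a record is of one of two kinds.

- With probability $1-\tau$ it is *ordinary*: $s=0$, $x=A$ is uniform, and $Y$ is an independent uniform sign.
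- With probability $\tau$ it is *rare*: $s$ is a uniform sign, $x=\mathbf 1$, $Y=s$ and $A=sV$. Here $V\in\{\pm1\}^m$ is independent of $s$ and has independent coordinates with means $\theta_j$.

Every attribute is balanced, so $\Delta_j(f)=|\mathbb E[FA_j]|$ and $\mathrm{viol}(f)=\frac14\max_j\Delta_j(f)$. Put $c_j(F)=\mathbb E[FA_j\mid\text{ordinary}]$, which can be computed from $F$ without knowing $\theta$. Then
$$\mathrm{err}(f)=\frac{1-\tau}2+\frac\tau2\,\mathbb E[1-sF\mid\text{rare}],$$
$$\mathbb E[FA_j]=(1-\tau)c_j(F)+\tau\theta_j-\tau\,\mathbb E[(1-sF)V_j\mid\text{rare}].$$

Mixtures of $\mathcal H_m$ have $sF=1$ on rare records, and they realize every vector $c(F)$ of $1$-norm at most $1$. In particular they realize $-\tau\theta/(1-\tau)$. Hence a fair mixture exists, and $\mathrm{OPT}=(1-\tau)/2$.

Since $1-sF\ge0$, the two displays show that every $\alpha$-accurate classifier has $|(1-\tau)c_j(F)+\tau\theta_j|\le4\alpha+2\alpha$. Let $\hat\theta_j$ be $-(1-\tau)c_j(F)/\tau$, clipped to $[-1,1]$. If $\alpha\le\tau/60$, then $\hat\theta$ is a private estimator satisfying
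$$\mathbb P\big(\|\hat\theta-\theta\|_\infty\le0.1\big)\ge0.9\quad\text{for all admissible }\theta. \tag{1}$$
We contradict (1) by packing [25] and by fingerprinting [26], [27]. In each case it follows that $\alpha>\tau/60$.

*Pure privacy.* Take
$$\tau=\frac1{20}\min\Big\{\frac{d\log(2m/d)}{\varepsilon n},\frac1d\Big\}.$$
At least $W=(2m/d)^d\ge2$ vectors $\theta\in\{-1,0,1\}^m$ have exactly $d$ nonzero entries. Their success events in (1) are disjoint.

Let $Q$ be the law of $\hat\theta$ on $n$ ordinary records. A sample from $\mu_\theta$ is obtained from such a sample by replacing a $\mathrm{Bin}(n,\tau)$ number of records. By Markov's inequality, this number exceeds $5\tau n$ with probability at most $0.2$. By group privacy, each success event has $Q$-probability at least $0.7e^{-5\varepsilon\tau n}\ge0.7W^{-1/4}$. Summing gives $0.7W^{3/4}\le1$, which is false for $W\ge2$.

The choice $d=\min\{m,\lfloor\sqrt{\varepsilon n}\rfloor\}$ gives $\alpha\ge cR_{\rm pure}$. If $\log(2m)\le\varepsilon n\le m$, choose $d=\lfloor\sqrt{\varepsilon n/\log(2m)}\rfloor$ instead. Then $\log(2m/d)\ge\frac12\log(2m)$, which gives the second bound.

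*Approximate privacy.* Take $d=\min\{m,\lfloor(\varepsilon n)^{2/3}\rfloor\}$ and $\tau=\sqrt d/(20\varepsilon n)$. Then $\tau\le1/(20d)$ and $\delta\le\varepsilon/\sqrt d$. Draw $\theta$ uniformly from $[-1,1]^d\times\{0\}^{m-d}$, and restrict all vectors below to their first $d$ coordinates.

Let $W_t=V_t-\theta$ if record $t$ is rare, and $W_t=0$ otherwise. Differentiating the likelihood gives
$$(1-\theta_j^2)\,\partial_{\theta_j}\mathbb E[\hat\theta_j\mid\theta]=\mathbb E\Big[\hat\theta_j\sum_tW_{tj}\,\Big|\,\theta\Big].$$
By (1), $\mathbb E[\|\hat\theta-\theta\|_\infty\mid\theta]\le0.3$. Integration by parts therefore yields
$$\sum_t\mathbb E\langle\hat\theta,W_t\rangle=2\,\mathbb E\langle\hat\theta,\theta\rangle\ge2\Big(\frac d3-0.3\cdot\frac d2\Big)>\frac d3. \tag{2}$$

Let $\hat\theta'$ be the output when record $t$ is replaced by a fixed record. Put $U=\langle\hat\theta,W_t\rangle$ and $U'=\langle\hat\theta',W_t\rangle$. Both lie in $[-2d,2d]$ and vanish unless record $t$ is rare. Given $\theta$, the vectors $\hat\theta'$ and $W_t$ are independent, so $\mathbb EU'=0$ and $\mathbb E|U'|\le\tau\sqrt d$.

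Condition on $\theta$ and the dataset, and apply DP to the positive and negative parts of the inner product. Averaging gives
$$\mathbb EU\le\mathbb EU'+(e^\varepsilon-1)\mathbb E|U'|+4d\delta\tau\le6\tau\varepsilon\sqrt d.$$
The sum over $t$ is at most $0.3d$, contradicting (2).

*The sampling term.* Let $X=(0,\mathbf 1)$, let $A$ be uniform, and let $Y$ be independent of $A$ with $\mathbb P(Y=1)=\frac12\pm b$, where $b=1/(10\sqrt n)$. The class $\mathcal H_m$ now acts as the two constant classifiers, both of which are fair. If $\alpha<b$, the mean prediction of an $\alpha$-accurate classifier identifies the sign. The two sample distributions have relative entropy at most $4nb^2/(\frac14-b^2)<0.17$, so their total variation distance is below $0.3$. Identification with probability $0.9$ is impossible. ∎

### Proof of Proposition 2

Split the sample into $n'=\lfloor n/2\rfloor$ disjoint pairs $(z,z')$, and attach an independent fair bit $b$ to each. These triples are the records of the game. Changing one original record changes at most one triple.

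For a target error $c\in[0,1]$ and $h\in\mathcal H$, define
$$u_h=\tfrac b2\big(h(z)-h(z')-\gamma\big)+\tfrac{1-b}2\big(\mathbb 1[h(z)\ne y]-c\big),$$
where $y$ is the label of $z$. The $2m+1$ column functions are
$$1-b,\qquad b\,\mathbb 1[z\in E_j,\,z'\in E_j'],\qquad b\,\mathbb 1[z\in E'_j,\,z'\in E_j].$$
The expected payoffs of a mixture $f$ against them are
$$\tfrac14(\mathrm{err}(f)-c),\qquad \tfrac14\mu(E_j)\mu(E_j')\big(\pm(\mathbb E[f\mid E_j]-\mathbb E[f\mid E'_j])-\gamma\big).$$

Let $G_c(f)$ be the largest expected payoff, and $\hat G_c(f)$ the largest empirical payoff. The matrix entries are affine in $c$. Applying Hoeffding's inequality to each entry at $c=0$ and $c=1$ shows that, with probability at least $1-\beta/3$,
$$\sup_{c,f}|\hat G_c(f)-G_c(f)|\le\alpha_1=O\big(\sqrt{\log(|\mathcal H|m/\beta)/n}\big).$$

To *test* $c$, run the solver to obtain $f_c$, and release $\hat G_c(f_c)$ plus Laplace noise of scale $4L/(\varepsilon n')$. Let $\alpha_2=4L\log(3L/\beta)/(\varepsilon n')$. The test passes if the released number is at most $\bar\alpha=\alpha_0+\alpha_1+\alpha_2$. Since $\hat G_c(f)$ has sensitivity $2/n'$, any $L$ adaptively chosen tests are together $(\varepsilon,\delta)$-DP.

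With probability at least $1-\beta$, the uniform bound holds, all solver calls succeed, and all noise variables have magnitude at most $\alpha_2$. On this event, every tested $c\ge\mathrm{OPT}$ passes, because an optimal fair mixture has $G_c\le0$. Moreover, passing implies $G_c(f_c)\le2\bar\alpha$.

Test $c=1$, and then bisect $[0,1]$ for $L-1$ steps. Keep an upper endpoint that has passed and a lower endpoint that is $0$ or has failed. The final upper endpoint satisfies $c\le\mathrm{OPT}+1/n$. Return its classifier, which has $\mathrm{viol}(f_c)\le8\bar\alpha$ and $\mathrm{err}(f_c)\le\mathrm{OPT}+1/n+8\bar\alpha$. ∎

### Proof of Lemma 3

Banaszczyk's theorem [17] states the following. If a convex body $\mathcal C$ has standard Gaussian measure at least $1/2$, then any finite family of vectors of Euclidean norm at most $1$ has a signed sum in $5\mathcal C$.

Write $M(i,j)=\langle a_i,b_j\rangle$, where $a_i=(u_i(z_t)/\sqrt n)_t$ and $b_j=(v_j(z_t)/\sqrt n)_t$ have norm at most $1$. Consider the points whose inner products with all $(b_j,0)$ and with $(0,1)$ are at most $\sqrt{2\log(4K+4)}$ in absolute value. This set has Gaussian measure greater than $1/2$, and so does its intersection with a large ball.

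Apply the theorem to the vectors $(a_i,1)/\sqrt2$, and put $R=10\sqrt{\log(4K+4)}$. For every set of rows, we obtain signs $\chi_i$ on that set with
$$\Big|\sum_i\chi_i\Big|\le R,\qquad \Big|\sum_i\chi_iM(i,j)\Big|\le R\quad\text{for all }j.$$

Suppose that the entries of $x\ge0$ are multiples of $2^{-s}$, with $s\ge1$. Choose such signs for the entries that are odd multiples, and add $2^{-s}\chi_i$ to those entries. The result is nonnegative, and its entries are multiples of $2^{-(s-1)}$. Iterating gives a nonnegative integer vector $x'$ with
$$\|M^\top(x-x')\|_\infty\le R,\qquad \Big|\sum_i(x_i-x_i')\Big|\le R.$$
This extends to every $x\ge0$ by taking limits, since only finitely many vectors $x'$ can arise along a convergent sequence.

Take $x=kp$. Add or remove at most $R$ units so that the entries of $x'$ sum to $k$. This changes each payoff by at most $R$. Dividing by $k$ proves the claim. The argument for columns is symmetric. ∎

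### Proof of Theorem 4

The score in Algorithm 1 has sensitivity $2/n$, and $\mathcal P$ does not depend on the data. The exponential mechanism [28] is therefore $(\varepsilon,0)$-DP. With probability at least $1-\beta$, its score exceeds the minimum over $\mathcal P$ by at most $4\log(|\mathcal P|/\beta)/(\varepsilon n)$.

We may assume $\log N\le\varepsilon n$, since otherwise the claimed bound is trivial. We have $\log|\mathcal P_1|\le k\log N$, and by Lemma 3 the set $\mathcal P_1$ contains an $\tilde O(1/k)$-optimal strategy. Using $\mathcal P_1$ thus gives error $\tilde O(\sqrt{\log N/(\varepsilon n)})$.

By Carathéodory's theorem in $\mathbb R^K$, some optimal strategy uses at most $K+1$ rows. Rounding its weights shows that $\mathcal P_2$ contains a $(K+1)/n$-optimal strategy. Also $|\mathcal P_2|\le(N(n+1))^{K+1}$. Using $\mathcal P_2$ thus gives error $\tilde O(K\log N/(\varepsilon n))$.

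Step 2 selects the smaller of these two expressions, up to a constant. Proposition 2 completes the proof. ∎

### Proof of Proposition 5

Since $\lambda\ge1/n$, choosing $C$ large ensures
$$T\le\ell,\qquad \log(2nK)\le\ell,\qquad 2\ell Ke^{-\ell}\le\beta,\qquad (2\ell+4)e^{-\ell}\le\delta.$$
In Setting II we also have
$$r\lambda\ge r\lambda^{3/2}\ge3\cdot10^4\,\ell^4,\qquad \kappa_t\sigma_{t-1}\le\nu\sqrt{2/\lambda}\quad(t\ge2). \tag{3}$$

**Step 1: Utility.** Let $(p^*,q^*)$ be the saddle point of $\mathcal L$, and write $\Phi=\Phi_M$. The two entropy terms lie in $[0,\lambda\log N]$ and $[0,\lambda\log K]$, so $p^*$ is $\lambda\log(NK)$-optimal. For every $q$,
$$\Phi(q)+\lambda\,\mathrm{KL}(p^*\|p_M(q))=\mathcal L(p^*,q)\le\Phi(q^*). \tag{4}$$

With probability at least $1-\beta$, we have $\|B^\top\xi_t\|_\infty\le\sqrt{2\ell}$ for all $t$. Assume this event.

Comparing $q_1$ with $q^*$ gives $\Phi(q^*)-\Phi(q_1)\le\kappa_1/2\le\lambda/100$. For $t\ge2$, comparing $q_t$ with $q_{t-1}$ gives
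$$\Phi(q_{t-1})-\Phi(q_t)\le\frac{\kappa_t}2\Big(\|\sigma_{t-1}\xi_{t-1}\|_2^2-\|B(q_t-q_{t-1})-\sigma_{t-1}\xi_{t-1}\|_2^2\Big).$$

- In Setting I, the right side is at most $\nu^2\|\xi_{t-1}\|_2^2/\lambda\le2K\ell\nu^2/\lambda$. Its sum over $t$ is at most $1800K\ell^5/(r^2\lambda)\le\lambda/100$.
- In Setting II, it is at most $\kappa_t\sigma_{t-1}\langle B^\top\xi_{t-1},q_t-q_{t-1}\rangle\le4\nu\sqrt{\ell/\lambda}$. By (3), its sum is at most $120\ell^3/(r\sqrt\lambda)\le\lambda/100$.

Thus $\Phi(q^*)-\Phi(q_T)\le\lambda/50$. By (4) and Pinsker's inequality, $d_{TV}(p^*,p_M(q_T))\le0.1$. Also,
$$\min_i(Mq_T)_i\ge\Phi(q_T)-\lambda\log N\ge\mathrm{val}(M)-\lambda\log(NK)-\lambda/50.$$
In Setting I, $\|y_T-q_T\|_1\le\nu\sqrt{2K\ell}\le\lambda$, so $\|\hat q-q_T\|_1\le2\lambda$. This proves the utility guarantee.

**Step 2: Stability of one maximization.** Let $M$ and $M'$ differ by at most $s$ in every entry. Let $R,R'$ be smooth convex functions whose gradients on the simplex have maximum norm at most $s/2$. For a fixed matrix $B^\circ$ and vector $y$, let $q$ maximize
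$$\Phi_M(q)-\frac{\kappa_t}2\|B^\circ q-y\|_2^2-R(q).$$
Let $q'$ maximize the same expression with $M',R'$. Put $p=p_M(q)$ and $p'=p_{M'}(q')$. Write
$$J(p,p')=\mathrm{KL}(p\|p')+\mathrm{KL}(p'\|p)\ge\|p-p'\|_1^2,$$
where the inequality is Pinsker's. We claim that
$$J(p,p')\le\frac{5s^2}{\lambda^2},\qquad\|q-q'\|_1\le\frac{3s}\lambda,\qquad\|B^\circ(q-q')\|_2\le\frac{3s}{\sqrt{\lambda\kappa_t}}. \tag{5}$$

The entropy terms force all four strategies to have full support. By first-order optimality, each of the vectors
$$Mq+\lambda\log p,\qquad M^\top p-\lambda\log q-\kappa_t(B^\circ)^\top(B^\circ q-y)-\nabla R(q)$$
has all its coordinates equal. The same holds for their primed versions.

Subtract the primed versions, and take inner products with $p-p'$ and $q-q'$, respectively. Eliminating the common term $(p-p')^\top M(q-q')$ leaves
$$\begin{aligned}&\lambda J(p,p')+\lambda J(q,q')+\kappa_t\|B^\circ(q-q')\|_2^2\\&\quad=-(p-p')^\top(M-M')q'+p'^\top(M-M')(q-q')-\langle q-q',\nabla R(q)-\nabla R'(q')\rangle\\&\quad\le s\|p-p'\|_1+2s\|q-q'\|_1\le s\sqrt{5\big(J(p,p')+J(q,q')\big)}.\end{aligned}$$
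Hence $J(p,p')+J(q,q')\le5s^2/\lambda^2$, and the whole left side is at most $5s^2/\lambda$. This proves (5).

**Step 3: The subsample controls every row.** Work in Setting II, and fix a dataset $S$ and a block $b_0$. Let $B^-$ be $B$ with row $b_0$ removed. We claim that, with probability at least $1-e^{-\ell}$ over the choices in the other blocks,
$$\|M_Sx\|_\infty\le\|B^-x\|_2+\sqrt\lambda\,\|x\|_1\quad\text{for all }x\in\mathbb R^K. \tag{6}$$

By homogeneity, it suffices to treat $\|x\|_1=1$. Put $g_x(z)=|\sum_jx_jv_j(z)|\in[0,1]$. Fewer than $2w$ records lie outside the blocks $b\ne b_0$. The product structure and $|u_i|\le1$ therefore give
$$\|M_Sx\|_\infty\le\frac1n\sum_tg_x(z_t)\le\frac2r+\frac1r\sum_{b\ne b_0}\mathbb E\,g_x(z_{t_b}).$$

Let $\Gamma=\sup_{\|x\|_1\le1}\frac1r\sum_{b\ne b_0}\big(\mathbb Eg_x(z_{t_b})-g_x(z_{t_b})\big)$. Symmetrization and the contraction inequality give, for independent uniform signs $\chi_b$,
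$$\mathbb E\Gamma\le\frac2r\,\mathbb E\max_j\Big|\sum_{b\ne b_0}\chi_bv_j(z_{t_b})\Big|\le2\sqrt{\frac{2\log(2K)}r}.$$
By the bounded differences inequality, $\Gamma\le\mathbb E\Gamma+\sqrt{\ell/(2r)}$ with probability at least $1-e^{-\ell}$.

Finally, $\frac1r\sum_{b\ne b_0}g_x(z_{t_b})\le\|B^-x\|_2$ by Cauchy–Schwarz. The additive terms total at most $6\sqrt{\ell/r}\le\sqrt\lambda$. This proves (6).

**Step 4: Comparing two runs.** Let $S,S'$ be neighboring datasets, with game matrices $M,M'$. Fix the matrices $B,B'$ used in the two runs. In Setting II, assume that they agree outside row $b_0$ and that (6) holds. Let $P,P'$ be the output laws. We prove, for every event $E$:

- (a) If $B=B'$, then $P(E)\le e^\varepsilon P'(E)+e^{1-\ell}$.
- (b) In Setting II, even if $B\ne B'$, we have $P(E)\le eP'(E)+(2\ell+3)e^{-\ell}$.

For (a), set $B^\circ=B$, $R=R'=0$, $s=2/n$ and $\omega=\ell/\varepsilon$.

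For (b), set $B^\circ=B^-$, $s=6/r$ and $\omega=\ell$. In both runs, condition on the same values of the noise coordinates $\xi_{t,b_0}$. Except with probability $2\ell e^{-\ell}$, all of them have magnitude at most $\sqrt{2\ell}$. In that case, treat the contribution of row $b_0$ to the penalty as the function $R$ or $R'$ of Step 2. The entries of this row are at most $r^{-1/2}$ in magnitude. By (3), the gradient of its penalty has maximum norm at most
$$\frac{\kappa_t}{\sqrt r}\Big(\frac2{\sqrt r}+\sigma_{t-1}\sqrt{2\ell}\Big)\le\frac2r+\frac{60\ell^2}{r\sqrt{r\lambda}}\le\frac3r=\frac s2 ,$$
where the noise term is absent for $t=1$.

In both cases, $\omega\ge1$, $\omega s\le6\ell/r$, and the entries of $M-M'$ are at most $s$ in magnitude.

Define the *transcript* as the coordinates of $y_1,\dots,y_T$ that correspond to $B^\circ$, followed by the $k$ sampled rows. The output is a function of the transcript. In each run, $q_t$ is determined by the preceding part of the transcript. Hence (5) applies at every stage, for every common history. We bound a moment of the privacy loss, as in [29].

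*Gaussian steps.* At stage $t$, the two Gaussian means differ by at most $3s/\sqrt{\lambda\kappa_t}=3s\sigma_t/\nu$. Under the first run, the conditional log-likelihood ratio $\Lambda$ of this step therefore satisfies
$$\mathbb Ee^{\omega\Lambda}\le\exp\Big(\frac{\omega(\omega+1)}2\cdot\frac{9s^2}{\nu^2}\Big)\le\exp\Big(\frac9{25\ell}\Big).$$

*Sampled rows.* Put $p=p_M(q_T)$, $p'=p_{M'}(q_T')$ and $\Lambda_i=\log(p_i/p_i')$. Then
$$|\Lambda_i|\le\frac2\lambda\big(s+\|M(q_T-q_T')\|_\infty\big).$$
In Setting I, $\|Mx\|_\infty\le\sqrt K\|x\|_2$ and $\lambda\kappa=K$, so (5) gives $|\Lambda_i|\le8s/\lambda$. In Setting II, $\|B^-x\|_2\le\|B^\circ x\|_2$, so (5) and (6) give $|\Lambda_i|\le14s/\lambda^{3/2}$. By the definition of $\lambda$ and by (3), in both settings
$$\omega|\Lambda_i|\le1\quad\text{for every row }i.$$

We have $\mathbb E_p\Lambda\le J(p,p')$. Since $|\Lambda|\le1$, we also have $J(p,p')=\mathbb E_p[\Lambda(1-e^{-\Lambda})]\ge\frac12\mathbb E_p\Lambda^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, together with (5), we get
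$$\mathbb E_pe^{\omega\Lambda}\le1+3\omega^2J(p,p')\le\exp\Big(\frac{540\ell^2}{r^2\lambda^2}\Big).$$

*The whole transcript.* There are $T\le\ell$ Gaussian steps and $k\le5d\ell$ sampled rows. The total log-likelihood ratio therefore satisfies
$$\mathbb Ee^{\omega\Lambda_{\rm tot}}\le\exp\Big(\frac9{25}+\frac{2700\,d\ell^3}{r^2\lambda^2}\Big)\le e.$$
By Markov's inequality, $\Lambda_{\rm tot}>\ell/\omega$ with probability at most $e^{1-\ell}$. This proves (a). Averaging over the conditioned noise proves (b).

**Step 5: Privacy.** In Setting I, statement (a) is the required guarantee.

In Setting II, let $t^*$ be the index at which $S$ and $S'$ differ. Let $b_0$ be its block, or any block if $t^*$ belongs to none. Condition on choices in the other blocks for which (6) holds. If $t^*$ belongs to no block, (a) applies for every choice in $b_0$.

Otherwise, let $P_t,P_t'$ be the output laws when index $t$ is chosen from $b_0$. Let $\bar P,\bar P'$ be their averages over the $w$ choices. For $t\ne t^*$, statement (a) compares $P_t$ with $P'_t$. Statement (b) compares $P_{t^*}$ with every $P_t'$, and hence with $\bar P'$. Since $1/w\le\varepsilon$,
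$$\bar P(E)\le(e^\varepsilon+e/w)\bar P'(E)+(2\ell+3)e^{-\ell}\le e^{4\varepsilon}\bar P'(E)+(2\ell+3)e^{-\ell}.$$
Removing the conditioning adds at most $e^{-\ell}$, so the total additive term is at most $\delta$. ∎

### Proof of Theorem 6

Each game formed by Algorithm 3 is a product game whose functions are determined by earlier outputs. By Proposition 5 and adaptive composition, the algorithm is $(4(L_0+1)\varepsilon,(L_0+1)\delta)$-DP. We may assume that $\varepsilon n\ge2$ and that $\lambda\le1$ in every possible call. Otherwise the asserted error bound exceeds $2$, and a fixed output suffices.

Write $M=M_S$. The calls in step 2 use $d=\min\{K,\lceil r^{2/3}\rceil\}$ and $\lambda=\tilde O(\sqrt d/r)$.

*A net of column strategies.* There is a set $\mathcal Q$ with $|\mathcal Q|\le e^{d\ell}$ such that every $q$ has some $\tilde q\in\mathcal Q$ with
$$\|M(q-\tilde q)\|_\infty\le\rho,\qquad\rho=O(\lambda\log N).$$
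If $d=K$, take the $nK$-uniform vectors, which approximate every $q$ within $1/n$ in the $1$-norm. Otherwise, take the $d$-uniform vectors and apply Lemma 3, noting that $1/d\le\sqrt d/r$.

*One round.* For $I\subseteq[N]$, write $\psi_I(q)=\min_{i\in I}(Mq)_i$. By the minimax theorem, the game in round $t$ has value
$$V_t=\max_q\big[(1-2^{-t})\psi_{I_t}(q)+2^{-t}\psi_{[N]}(q)\big].$$
In particular $V_0=\mathrm{val}(M)$. We define $V_{L_0}$ by the same formula.

Let $p^*$ be the strategy on $I_t\times[N]$ given by Proposition 5, and let $p',p''$ be its two marginals. For every $q$,
$$(1-2^{-t})\,p'^\top Mq+2^{-t}\,p''^\top Mq\le V_t+\lambda\log(N^2K). \tag{7}$$

Condition on a sampling distribution within total variation distance $0.1$ of $p^*$. For $q\in\mathcal Q$, let $a(q)$ be a median of $(Mq)_i$ under $i\sim p''$. The second component $i$ of each sampled row satisfies $(Mq)_i\le a(q)$ with probability at least $0.4$. Hence $\psi_{I_{t+1}}(q)\le a(q)$ for all $q\in\mathcal Q$, except with probability
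$$e^{d\ell}(0.6)^{4d\ell}\le e^{-\ell}\le\beta.$$

At least half of the mass of $p''$ lies on payoffs that are at least $a(q)$, and all payoffs are at least $\psi_{[N]}(q)$. So $p''^\top Mq\ge\frac12a(q)+\frac12\psi_{[N]}(q)$. Passing from the net to all $q$ gives
$$\tfrac12\psi_{I_{t+1}}(q)+\tfrac12\psi_{[N]}(q)\le p''^\top Mq+2\rho. \tag{8}$$

Since $I_t\subseteq I_{t+1}$, we also have $\psi_{I_{t+1}}(q)\le p'^\top Mq$. Multiply this by $1-2^{-t}$, add $2^{-t}$ times (8), and use (7). Maximizing over $q$ yields
$$V_{t+1}\le V_t+\lambda\log(N^2K)+2^{1-t}\rho.$$

*The final weights.* Summing over the rounds, and using $2^{-L_0}\le1/n$, shows that the game restricted to the rows $I_{L_0}$ has value
$$\max_q\psi_{I_{L_0}}(q)\le V_{L_0}+\frac2n\le\mathrm{val}(M)+\tilde O\Big(\frac{\sqrt d\,\log N}r\Big).$$

The transposed game in step 3 has $|I_{L_0}|\le1+5d\ell L_0=\tilde O(d)$ columns. Its column strategies are the row strategies of the restricted game, and its value is the negative of the restricted value. By Proposition 5, the output is $\tilde O(\sqrt d/r)$-optimal for the restricted game. It is therefore $\tilde O(\sqrt d\log N/r)$-optimal for $M$.

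The total failure probability is at most $(2L_0+1)\beta$, and
$$\sqrt d/r=O\big(\min\{\sqrt K/(\varepsilon n),(\varepsilon n)^{-2/3}\}\big).$$
Dividing $\varepsilon,\delta,\beta$ by $4(L_0+1)$ changes only logarithmic factors and proves the statement about games. The learning guarantee follows from Proposition 2 with $K=2m+1$. ∎

### Proof of Corollary 7

The first part combines Theorems 1, 4 and 6.

For the second part, we use the amplification of probabilistic representations from [24]. It provides a random finite class $\mathcal H'$, independent of the data, with $\log|\mathcal H'|=\tilde O(1+\mathrm{RepDim}(\mathcal H))$ and the following property. For every distribution and every $h\in\mathcal H$, with probability at least $1-\beta/n$, some member of $\mathcal H'$ disagrees with $h$ on mass at most $1/n$.

Fix a fair mixture $f^*$ with error at most $\mathrm{OPT}+1/n$. By Markov's inequality, with probability at least $1-\beta$, its components without such an approximation have total weight at most $1/n$. Then some $f'\in\mathrm{conv}(\mathcal H')$ satisfies $\mathbb E|f'-f^*|\le2/n$.

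In the notation of the proof of Proposition 2, $G_c(f')\le1/n$ for every $c\ge\mathrm{OPT}$. That proof therefore applies to $\mathcal H'$ after raising the passing threshold by $1/n$. Replacing $\beta$ by $\beta/2$ and using Algorithm 1 or Algorithm 3 gives the claim. ∎
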